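\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assu}{Assumption}[section]
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ee}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\Om}{\bs\Omega}
\newcommand{\Sg}{\bs\Sigma}
\newcommand{\Th}{\bs\Theta}
\newcommand{\De}{\bs\Delta}
\newcommand{\fro}[1]{\|#1\|_{\ell_2}}
\newcommand{\mx}[1]{\|#1\|_{\ell_\infty}}
\newcommand{\op}[1]{\|#1\|_{2\to2}}
\newcommand{\Al}{A_{\mathrm{loc}}}
\newcommand{\Ag}{A_{\mathrm{glob}}}
\newcommand{\Dor}{D_{\mathrm{or}}}
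\newcommand{\He}{\mathrm{He}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}

\title{The memory--delay trade-off for online detection of\\ local and global changes in Gaussian graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online change point detector keeps only a summary of the past. We determine, up to logarithmic factors, the shortest detection delay that a summary of $M$ bits permits in a Gaussian graphical model on $p$ nodes. The precision matrices have eigenvalues bounded away from zero and infinity, and may be dense. The change has Frobenius norm at least $\beta$ and affects at most $s$ entries, at most $\sqrt s$ of them in any row, where $s$ ranges from $4$ (one edge) to $p^2$ (the whole network). The upper bounds require $M$ to be at least polylogarithmic. The lower bounds require $\beta^2$ to be smaller than $\min(s,p)$ by logarithmic factors. If the pre-change model is unknown and the burn-in period equals the delay, the optimal delay is
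\[
D=\min\left\{\frac{s}{\beta^2}+\min\Big(\frac{p^2}{\beta^2M},\frac{p^2s^2}{\beta^6M^2}\Big),\
\frac{p}{\beta^2}+\min\Big(\frac{p^2}{\beta^2\sqrt M},\frac{p^4}{\beta^4M\min(M,p)}\Big)\right\}.
\]
If the pre-change model is known, then whichever model it is, the optimal delay is $\min\{D,p^2/\beta^4\}$. The detectors attaining these rates need neither $s$ nor $\beta$. The lower bounds cover all detectors, with no restriction on computation. They rest on an expansion of the alarm probability under one hidden edge, whose remainder is small enough to be summed over all the changed edges.
\end{abstract}

\section{Introduction}

A Gaussian graphical model (GGM) describes the conditional dependence among $p$ variables through the non-zero entries of their precision matrix. When the variables are recorded over time, as with asset returns or sensor networks, this matrix may change abruptly, and one would like to raise an alarm soon afterwards. An online procedure must do so from whatever it has retained about earlier observations. A network has of order $p^2$ possible edges, so for large $p$ it may be impossible to keep even one number for each of them. This paper asks how the detection delay depends on the amount that can be kept. Two lines of work bear on the question.

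\begin{enumerate}[label=(\alph*),leftmargin=*]
\item (Online detection) Keshavarz, Michailidis and Atchad\'e \cite{KMA} detect network-wide changes of a sparse GGM by aggregating evidence over its nodes. Keshavarz and Michailidis \cite{KM} treat changes in a few edges. They multiply the last $w$ observations by the pre-change precision matrix and scan the standardized sample covariance of the result. For graphs of bounded degree, this detects a shift of order $\sqrt{\log p/w}$ in a single entry. Computing the statistic takes storage for $\min(p^2,pw)$ numbers or more, and an unknown precision matrix must first be estimated. The procedures of \cite{CWS,Moen} control how storage grows with the length of the stream. Our concern is its growth with the dimension.

\item (Testing with limited memory) This subject goes back to Hellman and Cover \cite{HC}. The closest work is that of Dagan and Shamir \cite{DS}, which improves on \cite{Sh}. They show that finding one pair with correlation $r$ among otherwise independent Gaussian variables takes about $p^2/(r^2M)$ samples with $M$ bits, provided that $r$ is below roughly $p^{-3}$. They also treat multiple passes. They observe that the bound must fail for $r\gg p^{-1/2}$, and leave the description of the other regimes open. Garg et al.\ \cite{GHPS} prove that the product of memory and sample size is at least of order $p^{0.99}/k$ for detecting a $k$-sparse principal component. Single-pass bounds for other testing problems, such as sparse non-Gaussian component analysis, appear in \cite{MS}.
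\end{enumerate}

These results do not give the best delay for a change in many edges, or for a network that is unknown and too large to store. Nor do they say how memory affects the choice between scanning and aggregating, a comparison that is central to \cite{KM}. To state our answer, define
\begin{equation}\label{A}
\Al=\frac{p^2}{\beta^2M}\wedge\frac{p^2s^2}{\beta^6M^2},\qquad
\Ag=\frac{p^2}{\beta^2\sqrt M}\wedge\frac{p^4}{\beta^4M(M\wedge p)},
\end{equation}
\begin{equation}\label{D}
D=\Big(\frac{s}{\beta^2}+\Al\Big)\wedge\Big(\frac{p}{\beta^2}+\Ag\Big),\qquad
\Dor=D\wedge\frac{p^2}{\beta^4}.
\end{equation}
We consider well-conditioned precision matrices and changes of Frobenius norm at least $\beta$, with at most $s$ non-zero entries and at most $\sqrt s$ in each row. Suppose that $M$ is at least polylogarithmic and that $\beta^2$ is logarithmically smaller than $s\wedge p$ (Assumption \ref{weak}). Up to logarithmic factors, we prove the following for all $4\le s\le p^2$.

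\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every known pre-change network, the optimal delay is $\Dor$.
\item For an unknown network and a burn-in period equal to the delay, the optimal delay is $D$. The network need not be sparse. Knowing it is of no help when $M\ge p$ or $M\ge\beta^4$, and can otherwise shorten the delay by a factor of order $p$.
\end{enumerate}

The lower bounds have two main ingredients. The first is an expansion of the alarm probability under one hidden edge (Proposition \ref{main}). Showing that one edge is undetectable would not suffice, because we add up the effects of order $s$ edges and so need accuracy $1/s$. The second is a pair of reductions that insert or reverse edges one at a time and end in a sparse change of the precision matrix. One of them runs the transformation of \cite{KM} backwards. For the upper bounds, the main new device is a fingerprint of the network that can be recomputed from the stream without ever storing the network.

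Section \ref{S2} sets up the problem and describes the detectors. Sections \ref{S3} and \ref{S4} give the results for known and unknown networks, and Section \ref{S5} lists what remains open. The proofs are in Section \ref{S6}, with supporting lemmas in the two appendices.

\subsection{Notation}

Vectors and matrices are set in bold, and $\wedge$, $\vee$ stand for minimum and maximum. The entrywise norms of an array are $\fro{\cdot}$ and $\mx{\cdot}$, the entrywise inner product is $\langle\cdot,\cdot\rangle$, and the spectral norm is $\op{\cdot}$. The restriction of $\bs x$ to a set $E$ of positions is $\bs x_E$. For a random variable, $\|W\|_\nu=(\E|W|^\nu)^{1/\nu}$. Sample covariances are not centered. We fix $K\ge2$ and let $\mathcal W_K$ be the set of symmetric $p\times p$ matrices with eigenvalues in $[1/K,K]$. Positive constants $c,C,C_0,\dots$ depend only on $K$, and $p$ is assumed to exceed such a constant. The letter $a$ denotes an absolute exponent. The values of $c$, $C$ and $a$ may change between lines. With $L$ as in \eqref{L}, $x\lesssim_L y$ means $x\le CL^ay$.

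\section{Problem formulation}\label{S2}

We observe independent centered Gaussian vectors $\bs X_1,\dots,\bs X_H\in\mathbb R^p$. Their precision matrix is $\Om_0$ up to an unknown time $t^\star$ and $\Om_1$ afterwards. Write $\Sg_i=\Om_i^{-1}$. Fix an error level $\pi_0\in(0,1/4]$ and put
\begin{equation}\label{L}
L=\log(pH/\pi_0).
\end{equation}

\begin{defn}
For $\Om_0\in\mathcal W_K$, $4\le s\le p^2$ and $\beta>0$, let $\mathcal A(\Om_0,s,\beta)$ consist of all $\Om_1\in\mathcal W_{2K}$ such that $\Th=\Om_1-\Om_0$ has at most $s$ non-zero entries, has at most $\sqrt s$ in each row, and satisfies $\fro{\Th}\ge\beta$.
\end{defn}

This allows an arbitrary change within a set of $\sqrt s$ nodes, as well as a change in $s/2$ disjoint edges. Both patterns are used in the experiments of \cite{KM}. For $s=p^2$ the support is unrestricted.

\begin{defn}
An \emph{$M$-bit detector} is a recursion $S_t=f_t(S_{t-1},\bs X_t,\omega)\in\{0,1\}^M$ with a fixed initial state. The maps $f_t$ are measurable, and $\omega$ is a random seed independent of the data. One state is absorbing, and the alarm is raised when that state is entered.
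\end{defn}

Only what is carried from one observation to the next is counted. The clock, the seed and all computation are free. In the oracle setting the maps $f_t$ may depend on $\Om_0$, so storing $\Om_0$ is free as well.

\begin{defn}\label{delay}
Given $s$, $\beta$ and an integer $1\le w\le H/2$, a detector \emph{has delay $w$ at $\Om_0$} if two conditions hold.
\begin{enumerate}[leftmargin=*]
\item With no change, it raises an alarm by time $H$ with probability at most $\pi_0$.
\item For all $\Om_1\in\mathcal A(\Om_0,s,\beta)$ and $w\le t^\star\le H-w$, it raises an alarm by time $t^\star+w$ with probability at least $1-\pi_0$.
\end{enumerate}
\end{defn}

Thus the burn-in period has length $w$. The next condition is used only for the lower bounds.

\begin{assu}\label{weak}
$\beta^2\le c_0\,\{(s/L^2)\wedge(p/L)\}$ for a sufficiently small constant $c_0$.
\end{assu}

The class $\mathcal A(\Om_0,s,\beta)$ is empty unless $\beta^2\le4K^2(s\wedge p)$, so the assumption excludes only a logarithmic range. For fixed $s$ and $L\asymp\log p$, it holds at the detection threshold $\beta\asymp\sqrt{\log p/w}$ of \cite{KM} under their condition $\log^3p=o(w)$.

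\subsection{Detection algorithm: oracle setting}

Assume that $M\ge C_0L^5$, and set
\[
m=\big\lfloor p^2\wedge M/(C_0L^5)\big\rfloor,\qquad \lambda=C_1L^3 .
\]
The constants $C_0,\dots,C_3$ in this subsection are sufficiently large. The detector $T$ consists of \emph{components}, to which the observations are dealt in rotation. A component makes its random choices once, from the seed. It cuts its own observations into epochs of length $n$, numbered $0,1,2,\dots$, and computes a statistic $\bs V$ in each epoch from number $1$ onwards. It keeps the value from epoch $1$ as a reference. It raises the alarm when a later value differs from the reference by more than a critical value $\zeta$ in the $\ell_\infty$ norm.

We need two random objects. A \emph{random rectangle of side $p'$} is $I\times J$, where $I$ and $J$ are independent uniform subsets of $\{1,\dots,p\}$ of size $p'$. Next, let $g\ge1$ be a power of two with $gm\le p^2$. Choose $gm$ of the $p^2$ matrix positions uniformly at random, split them into $m$ groups of size $g$, and give each position an independent random sign. The \emph{sketch} $\Phi_g$ maps a matrix to the vector of its $m$ signed group sums.

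There are four types of component.

\begin{enumerate}[label=(\alph*),leftmargin=*]
\item (Scan) $\bs V=\Phi_g(\hat\Sg)$, where $\hat\Sg$ is the sample covariance of the epoch, and $\zeta=\lambda\sqrt{g/n}$.

\item (Fingerprint) The parameters are a power of two $\theta\in[H^{-1/2},2K]$ and a side $p'\le p$, which is either $p$ or a power of two. Put $b=\lceil C_2L^4/\theta^2\rceil$ and $\ell=\lceil p'/\lfloor m/b\rfloor\rceil$. The component exists only if $b\le m$ and $2\ell^2b\le n$. Draw a random rectangle $I\times J$ of side $p'$, and split each of $I$ and $J$ into $\ell$ parts of size at most $m/b$. Give every position an independent uniform bucket in $\{1,\dots,m\}$ and an independent sign. Start each epoch with $\bs V=\bs0\in\mathbb R^m$, and perform two steps for each part $I'$ of $I$.
\begin{enumerate}[label=\arabic*.]
\item For each part $J'$ of $J$ in turn, store $b$ new observations of the nodes in $I'\cup J'$. List the positions in $I'\times J'$ whose sample covariance is at least $\theta/8$ in absolute value, then erase the observations. The list for $I'$ is cut off at $m$ positions.
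\item Estimate the listed covariances again from $\ell b$ new observations, using running sums. Apply $\psi(x)=\operatorname{sign}(x)(|x|-\theta/4)_+$ to each estimate, and add the result, multiplied by the sign of its position, to its bucket of $\bs V$. Erase the list.
\end{enumerate}
The critical value is $\zeta=\theta/4$.

\item (Aggregate) This type uses a block length $b$ and a linear map $\Phi$ from matrices to $\mathbb R^{m'}$ with $\Phi\Phi^\top=g\bs I$. Let $\bs B$ be the sample covariance of the first $b$ observations of epoch $0$. Split each later epoch into $n/(2b)$ pairs of blocks, with sample covariances $\hat\Sg'$ and $\hat\Sg''$. The scalar $V$ is the average over pairs of
\[
\big\langle\Phi(\hat\Sg'-\bs B),\ \Phi(\hat\Sg''-\bs B)\big\rangle ,
\]
and $\zeta=\lambda g\sqrt{m'/(bn)}$. There are two versions.
\begin{enumerate}[label=(c\arabic*)]
\item $\Phi=\Phi_g$ with the largest admissible $g$, $m'=m$ and $b=n/2$. The sketches are kept as running sums.
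\item $\Phi$ is the restriction to a random rectangle $I\times J$ of side $p'=m\wedge p$, so $g=1$ and $m'=p'^2$. Here $b$ is the largest power of two not exceeding $(m/p')\wedge(n/2)$. The three sample covariances are kept as raw observations of $I\cup J$.
\end{enumerate}

\item (Norm) $V$ is the epoch average of $W_t^2-4W_t$, where $W_t=\bs X_t^\top\Om_0\bs X_t-p$, and $\zeta=\lambda p/\sqrt n$.
\end{enumerate}

The detector $T$ runs $\lceil C_3L\rceil$ independent copies of every component, for every power of two $2\le n\le H$ and all admissible parameters. This makes $N=O(L^4)$ components, each holding $O(m)$ numbers.

\begin{rem}
Signed bucket sums come from \cite{AMS,CCF}, subsampling at geometric rates from \cite{IW}, and the use of sketches for change detection from \cite{KSZC}. Type (c) is a blocked relative of the covariance statistics in \cite{CM,LC}. Comparing a stream with a stored batch is used for discrete distributions in \cite{DGKR}.
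\end{rem}

\subsection{Data driven case}

Only type (d) involves $\Om_0$. The detector $\hat T$ is obtained by removing the components of that type. It depends on $p$, $M$, $H$, $\pi_0$ and $K$, and never estimates a precision matrix.

\section{The optimal delay in the oracle setting}\label{S3}

\begin{thm}\label{orU}
Let $M\ge C_0L^5$ and $\Om_0\in\mathcal W_K$. Then $T$ is an $M$-bit detector. For all $s$ and $\beta$, it has delay $w$ at $\Om_0$ whenever $CL^a\Dor\le w\le H/2$.
\end{thm}

\begin{thm}\label{orL}
Let $M\ge1$ and $\Om_0\in\mathcal W_K$, and let Assumption \ref{weak} hold. If an $M$-bit detector has delay $w$ at $\Om_0$, then $w\ge cL^{-17}\Dor$.
\end{thm}

The lower bound holds for each $\Om_0$ separately, and the detector may be designed for that $\Om_0$ and for the given $s$ and $\beta$. So, up to logarithmic factors, the empty graph is as hard to monitor as any well-conditioned dense one.

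\begin{rem}
For fixed $s$, the delay with unlimited memory is $w\approx1/\beta^2$. By the two theorems, reaching it takes $M\approx p^2\wedge pw$ bits, up to logarithmic factors. The storage needed for the statistic of \cite{KM} is therefore unavoidable at their delay.
\end{rem}

\begin{rem}
We outline the proof of Theorem \ref{orL}. For each possible hidden edge we follow the likelihood ratio of the current state, capped at $2$. The mass removed by the cap accounts for detectors that gather strong evidence on individual edges, and produces $\Al$. The fluctuations below the cap account for detectors that pool weak evidence, and produce $\Ag$. The term linear in the one-observation likelihood ratios produces $p^2/\beta^4$.

Capping is related to the truncated computation paths of Raz \cite{Raz}. Bounding a test by what has been learned about each coordinate is an idea from \cite{ACLST}. A difficulty here is that the state forgets, so the likelihood ratios of successive states do not form a martingale. We split time into dyadic intervals, as in the Rademacher--Menshov inequality, and apply Doob's inequality to each interval in reversed time.
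\end{rem}

\section{The optimal delay in the data driven setting}\label{S4}

\begin{thm}\label{ddU}
Let $M\ge C_0L^5$. Then $\hat T$ is an $M$-bit detector. For all $s$ and $\beta$, it has delay $w$ at every $\Om_0\in\mathcal W_K$ whenever $CL^aD\le w\le H/2$.
\end{thm}

\begin{thm}\label{ddL}
Let $M\ge1$, and let Assumption \ref{weak} hold. If a single $M$-bit detector has delay $w$ at every $\Om_0\in\mathcal W_K$, then $w\ge cL^{-17}D$.
\end{thm}

In the following remarks Assumption \ref{weak} is in force, $M\ge C_0L^5$, and logarithmic factors are ignored.

\begin{rem}[Local versus global]
With unlimited memory, $D=(s\wedge p)/\beta^2$, so scanning gives way to aggregating at $s=p$. The value $p/\beta^2$ is the testing rate of Cai and Ma \cite{CM}. Now let $\beta\le1$ and $M\le p^2$. Then $\Ag=p^2/(\beta^2\sqrt M)$, which is at least $\Al$ and at least $p/\beta^2$. Hence the switch occurs at
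\[
s=p^2/\sqrt M .
\]
With memory linear in $p$, for instance, scanning remains optimal for changes in up to $p^{3/2}$ entries.
\end{rem}

\begin{rem}[The value of knowing the network]
If $M\ge p$ or $M\ge\beta^4$, then $D\le2p^2/\beta^4$. In that case $\hat T$ matches the oracle, even when $M$ is far too small to hold $\Om_0$. In contrast, take $s=p$, $\beta^2=c_0p/L^2$ and polylogarithmic $M$. The oracle delay is then polylogarithmic, while the data driven delay is of order $p$.
\end{rem}

\section{Concluding remarks}\label{S5}

We have determined the trade-off between memory and delay, up to logarithmic factors, for changes ranging from one edge to the whole network. Four questions are left open.
\begin{enumerate}[leftmargin=*]
\item The powers of $L$ have not been optimized, and the detectors have not been tuned or tested numerically.
\item The bound of $\sqrt s$ on the changed entries in a row is used only to attain the term $p^2s^2/(\beta^6M^2)$. We do not know the optimal delay in that regime when larger hubs may change.
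\item The lower bounds do not cover the strongest signals, which Assumption \ref{weak} excludes.
\item Theorem \ref{ddL} uses a change at $t^\star=w$. The proof of Theorem \ref{orL} works for any $t^\star$, so with a longer burn-in the optimal delay lies between $\Dor$ and $D$. We do not determine it where these two differ.
\end{enumerate}

\section{Proofs}\label{S6}

\subsection{The upper bounds}

\begin{proof}[Proof of Theorems \ref{orU} and \ref{ddU}]
Outside an event of probability $\pi_0/2$, all coordinates of the data are at most $\ee^L$ in absolute value. The stored numbers are then at most $\ee^{CL}$. Keeping each with $O(L)$ bits perturbs every sample covariance and every sum by at most $\ee^{-4L}$. This is negligible against the critical values, which are at least $\ee^{-L}$, and against the margins below. The memory used is $O(NmL)$ bits, which is at most $M$ for large $C_0$. We therefore argue in exact arithmetic.

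Let $\bs Q$ be the value of $\bs V$ in a given epoch, numbered $2$ or higher, minus the reference value.

\begin{claim}\label{c1}
With no change, $\mx{\bs Q}\le\zeta/2$ with probability at least $1-\ee^{-2L}$.
\end{claim}

\begin{claim}\label{c2}
Let $\Om_1\in\mathcal A(\Om_0,s,\beta)$. Suppose that epochs $0$ and $1$ precede the change and that the given epoch follows it. If $n\ge CL^aD$, some component of type (a), (b) or (c) with epoch length $n$ satisfies $\PP(\mx{\bs Q}\ge3\zeta/2)\ge c$. If $n\ge CL^ap^2/\beta^4$, the component of type (d) does.
\end{claim}

There are at most $H$ epochs in all, so Claim \ref{c1} bounds the false alarm probability by $\pi_0/2$. For detection we may assume that the class is non-empty, so that $\beta^2\le4K^2(s\wedge p)$ and $\Dor\ge c$. Let $n$ be the largest power of two with $2nN\le w$. Each component with this epoch length completes two epochs by time $t^\star$, and one full epoch within $(t^\star,t^\star+w]$. The copies of the component in Claim \ref{c2} use independent seeds and disjoint observations. All of them fail with probability at most $(1-c)^{C_3L}\le\pi_0/2$. It remains to prove the claims.

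\medskip\noindent\emph{Proof of Claim \ref{c1}.} If $\hat\Sg$ is computed from $b$ observations with covariance $\Sg\in\mathcal W_{2K}$, then
\begin{equation}\label{var}
\var\langle\bs A,\hat\Sg\rangle\le8K^2\fro{\bs A}^2/b\quad\text{for every matrix }\bs A .
\end{equation}
For types (a), (c) and (d), condition on the sampled positions and their grouping. Each coordinate $Q$ of $\bs Q$ is then a polynomial of degree at most $6$ in independent Gaussians and signs. By Lemma \ref{hyp}, it suffices to show that $\|Q\|_2\le C\zeta/\lambda$.

For (a) this follows from \eqref{var}. For (d) it follows from $\|W_t\|_4\le C\sqrt p$. For (c), given $\Phi$ and $\bs B$, the two values of $V$ are independent and identically distributed. Put $\bs x=\Phi(\Sg_0-\bs B)$. By \eqref{var}, the covariance of $\Phi(\hat\Sg')$ is at most $(Cg/b)\bs I_{m'}$. Hence one pair of blocks has conditional variance at most $C(g\fro{\bs x}^2/b+g^2m'/b^2)$, and $\E\fro{\bs x}^2\le Cgm'/b$. Averaging over the pairs gives $\E Q^2\le Cg^2m'/(bn)$, as required.

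For (b), consider an epoch with any covariance $\Sg\in\mathcal W_{2K}$. Let $\bs V(\Sg)$ be the vector of signed bucket sums of $\psi(\Sigma_{ij})$ over the whole rectangle. We show that
\begin{equation}\label{fp}
\PP\big(\mx{\bs V-\bs V(\Sg)}>\theta/16\big)\le\ee^{-3L}.
\end{equation}
By Lemma \ref{hyp}, outside an event of probability $\ee^{-4L}$, all estimates in step 1 have error at most $CL/\sqrt b\le\theta/20$, and all those in step 2 have error at most $CL/\sqrt{\ell b}$. A listed position then has $|\Sigma_{ij}|\ge\theta/16$. A row of $\Sg$ has at most $(32K/\theta)^2\le b$ such entries, so no list is cut off. Every position with $\psi(\Sigma_{ij})\ne0$ is listed.

Since $\psi$ is $1$-Lipschitz, $\bs V-\bs V(\Sg)$ consists of signed bucket sums of at most $\ell m$ errors, each of size at most $CL/\sqrt{\ell b}$. The lists and the errors do not depend on the buckets or the signs. By the Chernoff and Hoeffding inequalities, outside another event of probability $\ee^{-4L}$, each bucket receives at most $CL\ell$ errors, and their signed sum is at most
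\[
C\sqrt{L\cdot L\ell}\cdot L/\sqrt{\ell b}=CL^2/\sqrt b\le\theta/16
\]
in absolute value. This proves \eqref{fp}, and with it the claim.

\medskip\noindent\emph{Proof of Claim \ref{c2}.} Put $\De=\Sg_1-\Sg_0=-\Sg_0\Th\Sg_1$, and let $E$ be the support of $\Th$. Since
\[
-\langle\Th,\De\rangle=\fro{\Sg_0^{1/2}\Th\Sg_1^{1/2}}^2\ge\fro{\Th}^2/(2K^2),
\]
we have $\fro{\De_E}\ge\beta':=\beta/(2K^2)$. Let $\delta_1\ge\delta_2\ge\cdots$ be those absolute entries of $\De_E$ that are at least $\beta'/(2\sqrt s)$. Their squares sum to at least $3\beta'^2/4$, so $s'\delta_{s'}^2\ge c\beta^2/L$ for some $s'\le s$. Rounding $\delta_{s'}$ down to a power of two $\theta$, we obtain a set $E'\subset E$ of $s'$ positions with
\begin{equation}\label{level}
|\Delta_{ij}|\ge\theta\ \text{ on }E',\qquad\theta^2\ge c\beta^2/s,\qquad s'\theta^2\ge c\beta^2/L .
\end{equation}
For types (a), (c) and (d), by Lemma \ref{hyp}, it suffices that with probability at least $c$ over the sampled positions, some coordinate has conditional norm $\|Q\|_2\ge3\zeta$.

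\emph{Type (a).} Let $g$ be the largest power of two not exceeding $1\vee p^2/(ms')$. Then $gms'\ge p^2/2$, so the sampled positions meet $E'$ with probability at least $1-\ee^{-1/2}$. Averaging over the signs, a group that meets $E'$ has $\|Q\|_2\ge\theta$. By \eqref{level}, the component succeeds if
\begin{equation}\label{na}
n\gtrsim_L\frac{s}{\beta^2}+\frac{p^2}{\beta^2m}.
\end{equation}

\emph{Type (b).} Use $\theta$ from \eqref{level}, and suppose first that $b\le m$. Let $p'$ be the smallest admissible side with $p'/p\ge1\wedge(\sqrt s/s')$. Then $p'\le2p\sqrt s/s'$. The rectangle meets $E'$ with probability at least $1/16$. This is trivial if $p'=p$. Otherwise it follows from Lemma \ref{samp} applied to the indicator of $E'$, whose row and column sums are at most $\sqrt s$.

On $E'$, the values of $\psi$ at the two covariances differ by at least $\theta/2$. By symmetry of the sign at such a position, $\mx{\bs V(\Sg_1)-\bs V(\Sg_0)}\ge\theta/2$ with conditional probability at least $1/2$. With \eqref{fp}, this gives $\mx{\bs Q}\ge3\theta/8=3\zeta/2$ with probability at least $c$. Since $2\ell^2b\le4b+16p'^2b^3/m^2$, \eqref{level} shows that the component exists if
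\begin{equation}\label{nb}
n\gtrsim_L\frac{s}{\beta^2}+\frac{p^2s^2}{\beta^6m^2}.
\end{equation}
If instead $b>m$, then $m\lesssim_Ls/\beta^2\le Cs^2/\beta^4$. In that case \eqref{nb} implies \eqref{na}, and type (a) succeeds.

\emph{Type (c).} Given $\Phi$, the mean of $Q$ is
\[
\E\fro{\Phi(\Sg_1-\bs B)}^2-\E\fro{\Phi(\Sg_0-\bs B)}^2=\fro{\Phi(\De)}^2 .
\]
After averaging over any signs, this becomes the sum $Y$ of $\Delta_{ij}^2$ over the sampled positions. In version (c1), $Y\le\fro{\De}^2$ and $\E Y\ge\fro{\De}^2/2$, so $Y\ge\fro{\De}^2/4$ with probability at least $1/3$. As $\zeta\le2\lambda p^2/(n\sqrt m)$, the component succeeds if
\begin{equation}\label{nc1}
n\gtrsim_L\frac{p^2}{\beta^2\sqrt m}.
\end{equation}
In version (c2), put $\alpha=p'/p$. The row and column sums of $(\Delta_{ij}^2)$ are at most $4K^2$. If $\alpha=1$ or $\alpha\beta\ge1$, then $Y\ge c\alpha^2\beta^2$ with probability at least $c$, by Lemma \ref{samp} in the second case. For $m\ge p$ we have $\zeta\le C\lambda(p/n+\sqrt{p^3/(mn)})$, and for $m<p$ we have $\zeta=\lambda m/\sqrt n$. So the component succeeds if
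\begin{equation}\label{nc2}
n\gtrsim_L\frac{p}{\beta^2}+\frac{p^4}{\beta^4m(m\wedge p)}.
\end{equation}
In the remaining case, where $m<p$ and $\alpha\beta<1$, the last term exceeds $p^2/\beta^2$. Then \eqref{nc2} implies \eqref{nc1}.

Thus each of \eqref{na}--\eqref{nc2} is sufficient. If $m=p^2$, then \eqref{na} and \eqref{nc1} give $(s\wedge p)/\beta^2\le D$. Otherwise $M\lesssim_Lm$, and the four conditions give $D$.

\emph{Type (d).} Put $\bs\Gamma=\Om_0^{1/2}\De\Om_0^{1/2}$. After the change, $\E W_t=\tr\bs\Gamma$ and $\var W_t=2\fro{\bs I+\bs\Gamma}^2$. Hence $\E Q=2\fro{\bs\Gamma}^2+(\tr\bs\Gamma)^2\ge c\beta^2$. This is at least $3\zeta$ once $n\gtrsim_Lp^2/\beta^4$.
\end{proof}

\subsection{The effect of one hidden edge}

Let $q=\lfloor p/2\rfloor$ and $\mathcal K=\{1,\dots,q\}\times\{q+1,\dots,2q\}$. For $e=(i,j)\in\mathcal K$, let $\bs F_e$ have ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. Fix $n\le H$, $0<r\le1/(40L)$ and signs $\sigma_1,\dots,\sigma_n$.

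In this subsection and in Appendix \ref{AB}, $\PP$ and $\E$ refer to independent vectors $\bs Z_1,\dots,\bs Z_n\sim\mathcal N(\bs0,\bs I_p)$. Under $\PP_e$, the vectors are independent with $\bs Z_t\sim\mathcal N(\bs0,\bs I_p+\sigma_tr\bs F_e)$. By Mehler's formula, the likelihood ratio of $\bs Z_t$ is $1+h_{t,e}$, where
\begin{equation}\label{mehler}
h_{t,e}=\sum_{l\ge1}(\sigma_tr)^l\,\He_l(Z_{ti})\,\He_l(Z_{tj})
\end{equation}
and the $\He_l$ are the orthonormal Hermite polynomials. Thus $h_{t,e}$ has mean zero in each of its two arguments, and $\E h_{t,e}^2\le2r^2$. Put $\nu=20L$. Lemma \ref{hyp} gives $\|\He_l\|_\nu\le\nu^{l/2}$, so $\|h_{t,e}\|_\nu\le2r\nu$.

\begin{prop}\label{main}
Let $S_0$ be constant, let $S_t=f_t(S_{t-1},\bs Z_t)\in\{0,1\}^M$, and let $\mathcal B$ be an event determined by $S_n$. Define
\[
\mathcal R=\frac1{q^2}\sum_{e\in\mathcal K}\Big(\PP_e(\mathcal B)-\PP(\mathcal B)-\sum_{t=1}^n\E[\one_{\mathcal B}h_{t,e}]\Big),\qquad
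\gamma=L^{17}nr^2(M+r^4M^2)\,\one(nr^2>cL^{-6}).
\]
Then
\begin{equation}\label{R1}
|\mathcal R|\le\frac{C}{p^2}\Big(\gamma+L^2r^2\sqrt{nM\{n+(M\wedge p)\}}\Big).
\end{equation}
If $nr^2\le1$, then also $|\mathcal R|\le Cnr^2/p$.
\end{prop}

\begin{proof}
For the last assertion, the summand of $\mathcal R$ is $\E[\one_{\mathcal B}Y_e]$, where $Y_e=\prod_t(1+h_{t,e})-1-\sum_th_{t,e}$. Integrating out all observations of either endpoint of $e$ turns $Y_e$ into zero, so the $Y_e$ are orthogonal. With $x=\E h_{t,e}^2$, we have $\E Y_e^2=(1+x)^n-1-nx\le Cn^2r^4$. The assertion follows from the Cauchy--Schwarz inequality.

We turn to \eqref{R1}. Given $S_t$, the later states are independent of $\bs Z_1,\dots,\bs Z_t$. Hence, if $W$ is a function of $\bs Z_1,\dots,\bs Z_t$,
\begin{equation}\label{markov}
\E[W\mid S_t,\dots,S_n]=\E[W\mid S_t],\qquad\E\big[\E[W\mid S_t]\mid S_{t+1}\big]=\E[W\mid S_{t+1}].
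\end{equation}

\emph{Step 1: capping the likelihood ratio.} Fix $e$ and drop it from the notation. The likelihood ratio $\Lambda_t$ of $S_t$ satisfies $\Lambda_t=\E[\Lambda_{t-1}(1+h_t)\mid S_t]$. Define $G_0=1$ and
\[
G_t=2\wedge\E[G_{t-1}(1+h_t)\mid S_t],\qquad\xi_t=G_{t-1}h_t,\qquad
u_t=\E\Big[\sum_{v\le t}\xi_v\,\Big|\,S_t\Big],\qquad\kappa_t=1+u_t-G_t .
\]
By induction, $0\le G_t\le\Lambda_t$. By \eqref{markov}, $u_t=\E[u_{t-1}+\xi_t\mid S_t]$. Therefore
\[
\kappa_0=0,\qquad\kappa_t=(u_t-1)\vee\E[\kappa_{t-1}\mid S_t].
\]
So $\kappa_t\ge0$, and $\E\kappa_t$ is non-decreasing. A second induction using \eqref{markov} gives $\kappa_t\le\E[\max_{v\le t}(u_v-1)_+\mid S_t]$. Since $\E u_n=0$, we obtain
\begin{equation}\label{kappa}
\bar\kappa:=\E\kappa_n=\E(\Lambda_n-G_n)\le\E\max_{t\le n}(u_t-1)_+ .
\end{equation}
Now $\Lambda_n-1-u_n=(\Lambda_n-G_n)-\kappa_n$ is a difference of two non-negative variables, each with mean $\bar\kappa$. Hence
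\begin{equation}\label{lin}
\Big|\PP_e(\mathcal B)-\PP(\mathcal B)-\sum_t\E[\one_{\mathcal B}G_{t-1}h_t]\Big|\le\bar\kappa .
\end{equation}
Also $|G_t-1|\le1$, so $|G_t-1|\le|u_t|+(\kappa_t\wedge1)$ and
\begin{equation}\label{G}
\E(G_t-1)^2\le2\E u_t^2+2\bar\kappa .
\end{equation}

\emph{Step 2: a maximal inequality.} Let $J$ range over the dyadic integer intervals $(j2^l,(j+1)2^l]$ contained in $[1,n]$. They have at most $2L$ different lengths. Put
\[
\xi_J=\sum_{t\in J}\xi_t,\qquad\eta_J=\E[\xi_J\mid S_{\max J}],\qquad
\eta_J^*=\max_{\max J\le t\le n}\big|\E[\xi_J\mid S_t]\big|,\qquad\epsilon=\frac1{4L}.
\]
Each $[1,t]$ is a disjoint union of at most $2L$ such intervals, and $x\le2\epsilon+(x-\epsilon)_+^2/(4\epsilon)$ for every $x$. Thus
\[
\max_tu_t\le1+\frac1{4\epsilon}\sum_J(\eta_J^*-\epsilon)_+^2 .
\]
By \eqref{markov}, $\E[\xi_J\mid S_t]$ is a martingale as $t$ decreases from $n$ to $\max J$. Apply Doob's $L^2$ inequality to the submartingale $(|\E[\xi_J\mid S_t]|-\epsilon)_+$. With \eqref{kappa}, and restoring the index $e$, this gives
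\begin{equation}\label{chain}
\bar\kappa_e\le\frac1\epsilon\sum_J\E(|\eta_{J,e}|-\epsilon)_+^2 .
\end{equation}

\emph{Step 3: summing over the edges.} Let $b=|J|$, and define $b_0$ by $4r\nu^2\sqrt{b_0}=\epsilon/3$. Thus $b_0=c/(r^2L^6)$, which fixes the constant in the definition of $\gamma$.

Suppose that $b\le b_0$. By Lemma \ref{mart}(i), $\|\eta_{J,e}\|_\nu\le\|\xi_{J,e}\|_\nu\le4r\nu^2\sqrt b\le\epsilon/3$. Hence
\[
\E(|\eta_{J,e}|-\epsilon)_+^2\le\epsilon^{2-\nu}\,\E|\eta_{J,e}|^\nu\le3^{2-\nu}\|\eta_{J,e}\|_\nu^2\le Cr^2L^4b\,\ee^{-20L}.
\]
Since $np\le\ee^L$, all such intervals together contribute at most $Cr^2$ to the sum of \eqref{chain} over $e$.

Suppose that $b>b_0$. Lemma \ref{block} provides a variable $R$ with $\|R\|_4\le CrL^2$ such that
\begin{equation}\label{restr}
\sum_{e\in E}\eta_{J,e}^2\le R^2M\big\{b+(M\wedge\sqrt{|E|})\big\}\quad\text{for all }E\subset\mathcal K .
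\end{equation}
Take $E=\{e:|\eta_{J,e}|>\epsilon\}$, and call the left side $Y$. Then $|E|\le Y/\epsilon^2$, so $Y\le R^2M(b+\sqrt Y/\epsilon)$. This implies $Y\le2R^2Mb+R^4M^2/\epsilon^2$. Therefore
\[
\sum_e\E(|\eta_{J,e}|-\epsilon)_+^2\le CL^4r^2Mb+CL^{10}r^4M^2 .
\]
There are no such intervals if $n\le b_0$. Otherwise there are at most $2n/b_0$ of them, and their lengths add up to at most $2Ln$. We conclude from \eqref{chain} that
\begin{equation}\label{killed}
\sum_e\bar\kappa_e\le C(\gamma+r^2).
\end{equation}

\emph{Step 4: the fluctuations below the cap.} Lemma \ref{block} also applies to the interval $[1,t]$ with $E=\mathcal K$. It gives $\sum_e\E u_{t,e}^2\le CL^4r^2M\{n+(M\wedge p)\}$.

The variables $(G_{t-1,e}-1)h_{t,e}$ are orthogonal. For different $t$ they are martingale differences. For the same $t$ and different edges, one edge has an endpoint that the other lacks, and we integrate out that coordinate of $\bs Z_t$. By the Cauchy--Schwarz inequality, \eqref{G} and \eqref{killed},
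\begin{align*}
\Big|\sum_{e,t}\E[\one_{\mathcal B}(G_{t-1,e}-1)h_{t,e}]\Big|^2
&\le2r^2\sum_{e,t}\E(G_{t-1,e}-1)^2\\
&\le CL^4r^4nM\{n+(M\wedge p)\}+Cnr^2(\gamma+r^2).
\end{align*}
Finally, $nr^2\gamma\le\gamma^2$. Combining this bound with \eqref{lin} and \eqref{killed} proves \eqref{R1}.
\end{proof}

\begin{cor}\label{small}
Let Assumption \ref{weak} hold, and let $r\le C\beta/\sqrt s$ and $n\le2w$. There is a constant $c_1$ such that $w\le c_1L^{-17}D$ implies $s|\mathcal R|\le1/10$.
\end{cor}

\begin{proof}
For small $c_0$ we have $r\le1/(40L)$ and $\beta^2\le p$. The latter gives $\Ag\ge p^2/(\beta^2M)\ge\Al$. By \eqref{R1},
\[
s|\mathcal R|\le CL^{17}\frac{w}{\Al}\,\one(nr^2>cL^{-6})+CL^2\Big(\frac{w}{\Ag}+\sqrt{\frac{w}{\Ag}}\Big).
\]
If $\Al\ge s/\beta^2$, then $D\le2\Al\le2\Ag$, and the right side is at most $C\sqrt{c_1}$. Otherwise $D\le2s/\beta^2$. For small $c_1$ the indicator then vanishes and $nr^2\le1$. In this case either $D\le2\Ag$, and the same bound holds, or $D\le2p/\beta^2$, and the last assertion of Proposition \ref{main} gives $s|\mathcal R|\le Cw\beta^2/p\le Cc_1$.
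\end{proof}

\subsection{The lower bounds}

Both proofs use the same random edges. Let $k=\lfloor s/4\rfloor\ge s/8$. Draw $e_1,\dots,e_k$ uniformly from $\mathcal K$ and $\tau_1,\dots,\tau_k$ uniformly from $\{\pm1\}$, all independently. Let $d_j$ count the edges containing node $j$, with multiplicity. With probability tending to one as $p\to\infty$, uniformly in $s$,
\begin{equation}\label{deg}
1+\max_jd_j\le\sqrt s .
\end{equation}
Indeed, if $s\le p^{1/4}$, the edges are disjoint with probability at least $1-k^2/q$. If $s>p^{1/4}$, each $d_j$ is binomial with mean at most $k/q\le0.6\sqrt s$, and Chernoff's inequality bounds the failure probability by $p\,\ee^{-c\sqrt s}$.

In both proofs we take $t^\star=w$, and ``alarm'' means an alarm by time $2w$. This event is determined by the state at time $2w$.

\begin{proof}[Proof of Theorem \ref{orL}]
Let $\delta=(2K)^4\beta/\sqrt k$, which is less than $1/(2K)$ by Assumption \ref{weak}. Put $\Sg^{(0)}=\Sg_0$ and
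\[
\Sg^{(l)}=\Sg^{(l-1)}+\tau_l\delta\,\Sg^{(l-1)}\bs F_{e_l}\Sg^{(l-1)}\,\one\big(\Sg^{(l-1)}\in\mathcal W_{2K}\big).
\]
These matrices are positive definite. Let $\Om^{(l)}$ be their inverses.

\emph{The final matrix is an admissible change.} The martingale $\bs U_l=\Sg^{(l)}-\Sg_0$ has increments of spectral norm at most $4K^2\delta\le C\sqrt{c_0}/L$. Since $\E\bs F_{e_l}^2\preceq\bs I/q$, its predictable quadratic variation has norm at most $(2K)^4k\delta^2/q\le Cc_0/L$. By Lemma \ref{mart}(ii), $\max_l\op{\bs U_l}\le1/(2K)$ with probability at least $1-1/p$. On this event every $\Sg^{(l)}$ lies in $\mathcal W_{2K}$, and
\[
\Om^{(l)}-\Om^{(l-1)}=-\Om^{(l-1)}\big(\Sg^{(l)}-\Sg^{(l-1)}\big)\Om^{(l)}=-\tau_l\delta\,\bs F_{e_l}\Sg^{(l-1)}\Om^{(l)} .
\]
This matrix is symmetric and vanishes outside two rows, so it is supported on the $2\times2$ block of $e_l$. Hence $\Om^{(k)}-\Om_0$ has at most $4k\le s$ non-zero entries, and at most $1+d_j$ in row $j$.

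On the same event, each increment of $\bs U_l$ has squared Frobenius norm at least $2\delta^2(2K)^{-4}$. The sum $\sum_l\langle\bs U_{l-1},\bs U_l-\bs U_{l-1}\rangle$ has orthogonal terms, and its second moment is at most
\[
C\delta^2q^{-2}\sum_l\E\fro{\bs U_{l-1}}^2\le Ck^2\delta^4/q^2 .
\]
By Chebyshev's inequality, $\fro{\bs U_k}^2\ge k\delta^2(2K)^{-4}$ outside a further event of probability $C/q^2$. Then $\fro{\Om^{(k)}-\Om_0}\ge(2K)^{-2}\fro{\bs U_k}\ge\beta$. Together with \eqref{deg}, this shows that $\Om^{(k)}\in\mathcal A(\Om_0,s,\beta)$ with probability at least $19/20$.

Let $\Pi_l$ be the alarm probability when the post-change covariance is $\Sg^{(l)}$, averaged over the edges and signs. Definition \ref{delay} gives $\Pi_0\le1/4$ and $\Pi_k\ge7/10$.

\emph{Each step has a small effect.} Condition on the first $l-1$ edges and signs, and write $\Sg=\Sg^{(l-1)}$ and $\Om=\Om^{(l-1)}$. If $\Sg\notin\mathcal W_{2K}$, step $l$ changes nothing. Otherwise put $r=2K\delta$ and $n=w$, and generate the post-change observations as
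\[
\bs X_{w+t}=\Sg\Big(\frac{\bs Z_t}{\sqrt{2K}}+\bs Z'_t\Big),\qquad\bs Z_t'\sim\mathcal N\Big(\bs0,\Om-\frac{\bs I}{2K}\Big)\text{ independent}.
\]
If $\bs Z_t$ has covariance $\bs I$, the result has covariance $\Sg$. If $\bs Z_t$ has covariance $\bs I+\tau r\bs F_e$, the result has covariance $\Sg+\tau\delta\Sg\bs F_e\Sg$.

Condition also on the seed, the pre-change observations and the $\bs Z'_t$. The detector becomes a recursion in $\bs Z_1,\dots,\bs Z_w$ of the kind in Proposition \ref{main}, and this recursion does not depend on $(e_l,\tau_l)$. Average the expansion over the two constant sign sequences. The odd terms of \eqref{mehler} cancel. The even parts are orthogonal over $(t,e)$, and each has second moment at most $2r^4$. So step $l$ raises the alarm probability by at most $\max|\mathcal R|+r^2\sqrt{2w}/q$.

If $w\le c_1L^{-17}\Dor$, Corollary \ref{small} now gives
\[
\Pi_k-\Pi_0\le\frac1{10}+C\frac{\beta^2\sqrt w}{p}\le\frac1{10}+C\sqrt{c_1}.
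\]
For small $c_1$, this contradicts $\Pi_k-\Pi_0\ge9/20$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ddL}]
We use a random pre-change network and a change that reverses the signs of the edges between its two halves. Let $\delta=\beta/\sqrt k$. Write an observation as $(\bs X',\bs X'')$, where $\bs X'$ holds nodes $1,\dots,q$ and $\bs X''$ holds nodes $q+1,\dots,2q$. If $p$ is odd, the last node is an independent standard normal throughout.

Let $\bs A$ be the $q\times q$ matrix with entries $A_{ji}=\delta\sum_{l:\,e_l=(i,j)}\tau_l$. Let $\bs N$ be diagonal with entries $(1-\delta^2d_j)\vee\frac12$ for $q<j\le2q$. Consider the model
\[
\bs X'\sim\mathcal N(\bs0,\bs I),\qquad\bs X''\mid\bs X'\sim\mathcal N(\bs A\bs X',\bs N).
\]
Its precision matrix is
\[
\Om(\bs A)=\begin{pmatrix}\bs I&-\bs A^\top\\ \bs0&\bs I\end{pmatrix}
\begin{pmatrix}\bs I&\bs0\\ \bs0&\bs N^{-1}\end{pmatrix}
\begin{pmatrix}\bs I&\bs0\\-\bs A&\bs I\end{pmatrix},
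\]
and therefore
\[
\Om(-\bs A)-\Om(\bs A)=2\begin{pmatrix}\bs0&\bs A^\top\bs N^{-1}\\ \bs N^{-1}\bs A&\bs0\end{pmatrix}.
\]

\emph{The pair is admissible.} By Chernoff's inequality and Assumption \ref{weak}, with probability at least $1-p^{-3}$,
\begin{equation}\label{deg2}
\delta^2\max_jd_j\le C\delta^2(k/q+L)\le1/5 .
\end{equation}
Lemma \ref{mart}(ii), applied to $\delta\sum_l\tau_l\bs F_{e_l}$, gives $\op{\bs A}\le1/5$ with probability at least $1-1/p$. On these events, the eigenvalues of $\Om(\pm\bs A)$ lie in $[0.64,1.8]\subset[1/K,K]$.

The variable $\fro{\bs A}^2/\delta^2$ has mean $k$ and variance at most $2k^2/q^2$. So $\fro{\bs A}^2\ge\beta^2/2$ with probability at least $1-8/q^2$. The difference displayed above has at most $2k$ non-zero entries, and at most $d_j$ in row $j$. With \eqref{deg}, we find that with probability at least $19/20$,
\[
\Om(\bs A)\in\mathcal W_K\quad\text{and}\quad\Om(-\bs A)\in\mathcal A(\Om(\bs A),s,\beta).
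\]

Let $\bs A_l$ be defined like $\bs A$, but with $\tau_1,\dots,\tau_l$ reversed. Let $\Pi_l$ be the average alarm probability with pre-change matrix $\Om(\bs A)$ and post-change matrix $\Om(\bs A_l)$. Since $\bs A_0=\bs A$ and $\bs A_k=-\bs A$, we have $\Pi_0\le3/10$ and $\Pi_k\ge7/10$.

\emph{Each reversal has a small effect.} Fix $l$, and condition on all the other edges and signs. Let $d'_j$ be their degrees. By \eqref{deg2}, $\delta^2\max_jd_j'\le1/5$ outside an event of probability $p^{-3}$. Let $\bs A'_t$ be their contribution to the regression matrix at time $t$, which is the same in experiments $l-1$ and $l$.

Put $r=\sqrt2\,\delta$ and $n=2w$. Split $\bs Z_t$ into halves $(\bs Z'_t,\bs Z''_t)$, and generate the whole stream as
\[
\bs X'_t=\bs Z'_t,\qquad\bs X''_t=\frac{\bs Z''_t}{\sqrt2}+\bs A'_t\bs Z'_t+\bs W_t ,
\]
where $\bs W_t$ has independent centered Gaussian coordinates with variances $\frac12-\delta^2d'_j$. Suppose that $\bs Z_t$ has covariance $\bs I+\sigma_tr\bs F_e$ with $e=(i,j)$. The regression matrix of $\bs X_t''$ on $\bs X_t'$ is then $\bs A'_t$ with $\sigma_t\delta$ added at $(j,i)$. The residual variance is $1-\delta^2(d'_j+1)$ at node $j$, and $1-\delta^2d'_{j'}$ at every other node $j'$. This is exactly our model with $e_l=e$.

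Experiment $l-1$ corresponds to $\sigma_t=\tau_l$ for all $t$. Experiment $l$ corresponds to $\sigma_t=\tau_l$ for $t\le w$ and $\sigma_t=-\tau_l$ for $t>w$. Condition on the seed and on the $\bs W_t$, and apply Proposition \ref{main} to the four resulting sign sequences. The recursion and the event are the same for all four. In both experiments each individual $\sigma_t$ is a uniform sign. Hence the terms $\PP(\mathcal B)$ and $\E[\one_{\mathcal B}h_{t,e}]$ cancel exactly when the two experiments are subtracted. It follows that
\[
\Pi_l-\Pi_{l-1}\le2\max|\mathcal R|+p^{-3}.
\]
If $w\le c_1L^{-17}D$, Corollary \ref{small} gives $\Pi_k-\Pi_0\le1/10+1/p$. This contradicts $\Pi_k-\Pi_0\ge2/5$.
\end{proof}

\appendix
\section{Auxiliary technical results}

\begin{lem}[Hypercontractivity; {\cite[Chapters 9 and 11]{OD}}]\label{hyp}
Let $Q$ be a polynomial of degree at most $d$ in independent standard Gaussians and uniform signs. For $\nu\ge2$, we have $\|Q\|_\nu\le(\nu-1)^{d/2}\|Q\|_2$. Consequently, by the Markov and Paley--Zygmund inequalities,
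\[
\PP\big(|Q|>3\nu^{d/2}\|Q\|_2\big)\le\ee^{-\nu},\qquad\PP\big(|Q|\ge\|Q\|_2/2\big)\ge9^{-d}/2 .
\]
\end{lem}

\begin{lem}\label{mart}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item (Burkholder \cite{Bu}, with Minkowski's inequality) For real martingale differences $\xi_t$ and $\nu\ge2$, we have $\|\sum_t\xi_t\|_\nu\le\nu\,(\sum_t\|\xi_t\|_\nu^2)^{1/2}$.
\item (Tropp \cite{Tr}) Let $\bs U_l$ be a martingale of symmetric $p\times p$ matrices with $\bs U_0=\bs0$. Suppose that its increments have spectral norm at most $R$, and that the sum of the conditional expectations of their squares has spectral norm at most $v$. Then
\[
\PP\Big(\max_l\op{\bs U_l}\ge x\Big)\le2p\exp\Big(-\frac{x^2/2}{v+Rx/3}\Big).
\]
\end{enumerate}
\end{lem}

\begin{lem}\label{samp}
Consider a non-negative $p\times p$ array with total $\mu>0$, entries at most $x_0$, and row and column sums at most $x_1$. Let $Y$ be its sum over a random rectangle of side $\alpha p$. Then
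\[
\PP\big(Y\ge\alpha^2\mu/2\big)\ge\frac14\Big(1+\frac{2x_1}{\alpha\mu}+\frac{x_0}{\alpha^2\mu}\Big)^{-1}.
\]
\end{lem}

\begin{proof}
We have $\E Y=\alpha^2\mu$. Sort pairs of positions according to whether they coincide, share only a row or a column, or share neither. This gives $\E Y^2\le\alpha^2\mu x_0+2\alpha^3\mu x_1+\alpha^4\mu^2$. Apply the Paley--Zygmund inequality.
\end{proof}

\section{What $M$ bits reveal about a set of edges}\label{AB}

Bounding a conditional mean of scores through the probability of the conditioning event is the method of Barnes, Han and \"Ozg\"ur \cite{BHO}. We need a version with predictable weights that holds for all sets of edges at once and improves on small sets.

\begin{lem}\label{block}
In the setting of \eqref{mehler}, let $J\subset\{1,\dots,n\}$ be an interval of length $b$. Let $g_{t,e}\in[-2,2]$ be functions of $\bs Z_1,\dots,\bs Z_{t-1}$. Let $S$ be a function of $\bs Z_1,\dots,\bs Z_n$ with at most $2^M$ values. Put $\eta_e=\E[\sum_{t\in J}g_{t,e}h_{t,e}\mid S]$, and define a norm on $\mathbb R^{\mathcal K}$ by
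\[
R(\bs x)=\max_{\emptyset\ne E\subset\mathcal K}\frac{\fro{\bs x_E}}{\sqrt{M\{b+(M\wedge\sqrt{|E|})\}}}.
\]
Then $\|R(\bs\eta)\|_4\le CrL^2$.
\end{lem}

\begin{proof}
\emph{Step 1: bounded product kernels.} Replace $h_{t,(i,j)}$ by $\phi(Z_{ti})\phi(Z_{tj})$, where $|\phi|\le1$ and $\E\phi(Z_{ti})=0$. We show that $\|R(\bs\eta)\|_4\le CL$ in this case.

For a row $i$ and a vector $\bs v$ indexed by the columns of $\mathcal K$, put
\[
y_{t,i}(\bs v)=\sum_jv_j\,g_{t,(i,j)}\,\phi(Z_{tj}),\qquad Q_i(\bs v)=\sum_{t\in J}y_{t,i}(\bs v)^2 .
\]
For unit $\bs v$, Hoeffding's lemma shows that $y_{t,i}(\bs v)$ is sub-Gaussian with variance proxy $4$, given the past. Hence the conditional mean of $\exp(y_{t,i}(\bs v)^2/16)$ is at most $\sqrt2$, and
\begin{equation}\label{Q}
\E\exp\{Q_i(\bs v)/16\}\le\ee^b .
\end{equation}
Take a $\frac12$-net of the unit sphere on each support of size $d$. These nets have at most $(5q)^d$ points in all. The supremum of the seminorm $\sqrt{Q_i}$ on a sphere is at most twice its maximum on the net. By \eqref{Q} and a union bound, there is an event $\mathcal G$ with $\PP(\mathcal G^c)\le\ee^{-16L}$ on which
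\begin{equation}\label{rip}
Q_i(\bs v)\le64(b+20dL)\quad\text{for all $i$, all $d\ge1$ and all $d$-sparse unit $\bs v$},
\end{equation}
and on which the same holds with rows and columns exchanged.

Call a value $x$ of $S$ \emph{regular} if $\PP(S=x)\ge2^{-M}\ee^{-8L}$ and $\PP(\mathcal G^c\mid S=x)\le\ee^{-8L}$. The other values have total probability at most $2\ee^{-8L}$. Fix a regular $x$, and write $\E_x$ for expectation given $S=x$. By Jensen's inequality, for any bounded $W$,
\begin{equation}\label{jensen}
\E_xW\le\log\E\,\ee^W+9ML .
\end{equation}
For a $d$-sparse unit $\bs v$ we have two bounds on $\E_xQ_i(\bs v)$. One comes from \eqref{Q} and \eqref{jensen}. The other comes from \eqref{rip}, together with $Q_i(\bs v)\le4bq\le2\ee^L$ on $\mathcal G^c$. The smaller of the two gives
\begin{equation}\label{EQ}
\E_xQ_i(\bs v)\le CL\{b+(M\wedge d)\}.
\end{equation}

Now let $\bs z\in\mathbb R^{\mathcal K}$ be a fixed unit array whose rows $\bs z_i$ are $d$-sparse. On $\{S=x\}$,
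\[
\langle\bs z,\bs\eta\rangle=\E_xY,\qquad Y=\sum_{t\in J}\sum_{i\le q}\phi(Z_{ti})\,y_{t,i}(\bs z_i).
\]
At each time $t$, reveal the coordinates $Z_{tj}$ with $j>q$ first, and apply Hoeffding's lemma to the others. This gives
\[
\E\exp\Big\{\vartheta Y-\frac{\vartheta^2}2\sum_iQ_i(\bs z_i)\Big\}\le1\qquad\text{for all }\vartheta>0 .
\]
Apply \eqref{jensen} to the exponent, optimize over $\vartheta$, and use \eqref{EQ}. We obtain
\[
\langle\bs z,\bs\eta\rangle\le\Big(18ML\sum_i\E_xQ_i(\bs z_i)\Big)^{1/2}\le CL\sqrt{M\{b+(M\wedge d)\}}.
\]
Since $\bs\eta$ is constant on $\{S=x\}$, we may maximize over $\bs z$. So the right side bounds $\fro{\bs\eta_E}$ for every $E$ with at most $d$ elements in each row. By symmetry, it does so also for every $E$ with at most $d$ elements in each column.

Split an arbitrary $E$ into two parts. The first lies in the rows that contain at most $\sqrt{|E|}$ elements of $E$. The second occupies fewer than $\sqrt{|E|}$ rows, so it has at most $\sqrt{|E|}$ elements in each column. Thus $R(\bs\eta)\le CL$ at every regular value. At all values, $R(\bs\eta)\le\fro{\bs\eta}\le2bq\le\ee^L$. Hence $\|R(\bs\eta)\|_4\le CL$.

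\emph{Step 2: the Hermite expansion.} The function $\chi_l=\nu^{-l/2}\He_l$ is centered and has Gaussian $L^\nu$ norm at most $1$. Therefore
\[
\|\chi_l\one(|\chi_l|>3)\|_4\le3^{1-\nu/4}\le3\ee^{-5L}.
\]
Truncating at $3$ and recentering gives $\chi_l=6\phi_l+\varepsilon_l$, where $\phi_l$ is as in Step 1 and $\|\varepsilon_l\|_4\le6\ee^{-5L}$. So $\chi_l(Z_{ti})\chi_l(Z_{tj})$ differs from $36\,\phi_l(Z_{ti})\phi_l(Z_{tj})$ by at most $C\ee^{-5L}$ in $L^4$.

As $R(\bs x)\le\sum_e|x_e|$, this difference contributes at most $Cbq^2\ee^{-5L}\le C$ to the $L^4$ norm of $R$. By Step 1, the kernel $\He_l(Z_{ti})\He_l(Z_{tj})$ with weights $\sigma_t^lg_{t,e}$ gives an $L^4$ norm of at most $CL\nu^l$. Summing the series \eqref{mehler} and using $r\nu\le1/2$,
\[
\|R(\bs\eta)\|_4\le CL\sum_{l\ge1}(r\nu)^l\le CrL^2 .\qedhere
\]
\end{proof}

\end{document}
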